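\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\renyi}{R\'{e}nyi }
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{One-shot source coding with a helper that does not know the rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the one-shot rate region for source coding with a helper, the auxiliary random variable is chosen after the rates and the smoothing parameter. We determine the worst-case cost of choosing it first. Success probability is measured through the conditional smooth max \renyi entropy, that is, up to the usual binning overhead. A helper that sends $m$ times as many bits, plus $O(\log(1/\delta))$ more, can come within $1/N(m)+\delta$ of the optimal success probability at all source rates at once. Here $N$ is the renewal function of the uniform distribution, so the losses are $1/e$, $1/(e^2-e)$, and so on. For general sources no smaller loss can be guaranteed with any rate factor below $m+1$. Without an increase in rate, finite mixtures of memoryless sources already force a loss arbitrarily close to $1/e$. A helper that does not know its own rate needs a rate factor of exactly $4$ in the worst case over general sources, and exactly $e$ in the worst case over stationary sources.
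\end{abstract}

\section{Introduction}
In source coding with a helper, a decoder recovers $X$ from a description of $X$ and a separate description of a correlated variable $Y$. Wyner \cite{wyner} and Ahlswede and K\"orner \cite{ak} found the rate region for memoryless sources, and Miyake and Kanaya \cite{mk} found it for general sources. Warsi \cite{warsi} gave a one-shot region in terms of $H_0^{\eps}(X|U)$ and $D_\infty^{\eps}(P_{UY}\|P_U\times P_Y)$, where $X\to Y\to U$, and added a converse in \cite{warsi2}. Further one-shot bounds for coding with side information are given in Refs. \cite{verdu,wkt,la,ll}.

In all these works the auxiliary $U$ is optimized after the operating point has been fixed. The smoothing needs no such foresight. A single run of the procedure in \cite[Lemma 2]{warsi} passes through an optimal smoothing of $D_\infty$ for every $\eps$, and a single sorting of $P_{X|U}$ does the same for $H_0$. It is natural to ask whether \emph{one auxiliary can also serve every $\eps$}. Operationally, can the helper be designed without knowing how many bits the source encoder will send? For a memoryless source the answer is yes to first order, by the strong converse \cite{agk}, so the question belongs to the one-shot setting. A companion question is whether the helper can be designed without knowing how many of its own bits will be read.

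We answer both questions exactly, in the worst case over sources. Suppose that $k$ helpers of the same rate, tuned to $k$ increasing source rates, succeed with probabilities $s_1<\dots<s_k$. Theorems \ref{ach} and \ref{conv} determine the probabilities $\psi_1\leq\dots\leq\psi_k$ that one helper of $m$ times that rate can guarantee. For $m=1$, with $\psi_0=0$, the condition is
\begin{equation}
\label{kraft}
\sum_{j=1}^k\frac{\psi_j-\psi_{j-1}}{s_j}\leq 1 .
\end{equation}
The least additive loss over all source rates is $1/N(m)$, where $N(m)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $m$ (Corollary \ref{regret}). For the second question, Theorem \ref{embed} shows that the necessary and sufficient rate factor is $4$ over general sources and $e$ over stationary ones.

The closest work in information theory is on successive refinement \cite{ec}. Tian and Chen \cite{tc} characterized the region of a successively refined helper for a given memoryless source. Lastras and Berger \cite{lb} bounded the additive cost of refinement under squared error. We know of no earlier result on the first question, and of no earlier worst-case factor for the second.

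Several ideas are borrowed. The constants $4$ and $e$, and the geometric schedules attaining them, are those of online bidding, which Chrobak, Kenyon, Noga and Young \cite{ckny} used in a similar way for incremental $k$-medians. The case $m=1$ of Lemma \ref{round} is the minimax regret pricing problem of Bergemann and Schlag \cite{bs}. Our codes simply concatenate tuned codes. The main task is to show that for some sources no helper, however it mixes its information, does better (Lemma \ref{main}). For this we combine the collision estimate of the leftover hash lemma \cite{ill} with a nested form of the decomposition into fixed and dense coordinates of Refs. \cite{glmwz,cdgs}.

Section \ref{notation} fixes the notation. Sections \ref{tools} and \ref{hash} contain the definitions and lemmas. The two questions are settled in Sections \ref{first} and \ref{second}.

\section{Notations}
\label{notation}
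Sources and messages have finite range, $\log$ is binary, and $[k]=\{1,\dots,k\}$. A Markov chain is written $X\to Y\to U$. A \emph{general source} is an arbitrary sequence of pairs $(X^n,Y^n)$ on $(\cX\times\cY)^n$, with $\cX$ and $\cY$ finite. It is a \emph{finite mixture of memoryless sources} if its letters are independent and identically distributed given a state with finitely many values. Such a mixture is stationary. For a finite set $A\subset[0,1]$ we put
\[
\fl{s}_A:=\max\big(\{0\}\cup\{t\in A:t\leq s\}\big).
\]

Let $N(t)=0$ for $t<0$. For $t\geq0$, let $N(t)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $t$. By renewal theory \cite[Ch.~XI]{feller}, $N$ is continuous and strictly increasing on $[0,\infty)$, where it satisfies
\begin{equation}
\label{renewal}
N(t)=1+\int_{t-1}^tN(u)\,du .
\end{equation}
For integers $m\geq1$,
\[
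N(m)=\sum_{i=0}^{m-1}\frac{(i-m)^ie^{m-i}}{i!}=2m+\frac23+o(1).
\]
We write $r_m:=1/N(m)$. Thus $r_1=1/e\approx0.368$, $r_2\approx0.214$ and $r_3\approx0.150$.

\section{Smooth \renyi quantities, rounding and bidding}
\label{tools}

\begin{definition}(Smooth quantities \cite{rw,warsi})
Let $\cB^\eps(P)$ be the set of functions $0\leq\phi\leq P$ of total mass at least $1-\eps$. Then
\begin{align*}
H_0^\eps(X|U)&:=\min_{\phi\in\cB^\eps(P_{XU})}\log\max_u|\{x:\phi(x,u)>0\}|,\\
D_\infty^\eps(P\|Q)&:=\min_{\phi\in\cB^\eps(P)}\log\max_{z:P(z)>0}\frac{\phi(z)}{Q(z)} .
\end{align*}
\end{definition}

\begin{definition}(Helper message)
A helper message is a random variable $W$ with $X\to Y\to W$. It \emph{has $b$ bits} if it takes at most $2^b$ values, and it is \emph{deterministic} if it is a function of $Y$. For $a\geq0$ let
\[
S(a|W):=\max\Pr\{X\in\cL(W)\},
\]
where the maximum is over lists $\cL(w)$ of size at most $2^a$. Over all $W$ with $b$ bits, let
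\[
S^*(a,b):=\max_WS(a|W),\quad h(\eps,b):=\min_WH_0^\eps(X|W).
\]
\end{definition}

For $\eps\in[0,1)$, the definitions give $H_0^\eps(X|W)\leq a$ if and only if $S(a|W)\geq1-\eps$. Both optima are attained by deterministic messages, because for fixed lists each $y$ has a best message. The next lemma collects standard facts (compare \cite{warsi2}) which tie $S$ to actual codes and to the region of \cite{warsi}.

\begin{lemma}
\label{link}
Let $a,b\geq0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item With helper message $W$, a source encoder with at most $2^a$ messages succeeds with probability at most $S(a|W)$. Some encoder with $\lceil2^a/\delta\rceil$ messages succeeds with probability at least $S(a|W)-\delta$.
\item If $W$ has $b$ bits, then $D_\infty^\delta(P_{WY}\|P_W\times P_Y)\leq b+\log(1/\delta)$.
\item Let $X\to Y\to U$ and $D_\infty^\delta(P_{UY}\|P_U\times P_Y)\leq b$. There are helper messages $W_\omega$, indexed by a random codebook $\omega$ and each taking at most $M=\lceil2^b\ln(1/\delta)\rceil$ values, with $\E_\omega S(a|W_\omega)\geq S(a|U)-2\delta$ for all $a$.
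\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The possible outputs of the decoder for a given $w$ form a list. Conversely, under random binning another member of $\cL(W)$ shares the bin of $X$ with probability at most $\delta$.

2) Delete the values $w$ with $P_W(w)<\delta2^{-b}$.

3) Take $\phi\in\cB^\delta(P_{UY})$ with $\phi\leq2^bP_U\times P_Y$. Let $\omega$ consist of $M$ independent samples from $P_U$. The helper accepts a sample $u$ with probability $\phi(u,y)/(2^bP_U(u)P_Y(y))$. It sends the first accepted index, or $1$ if there is none. Each trial accepts with probability at most $2^{-b}$. Hence the probability that $Y=y$ and the first accepted sample is $u$ is at least
\[
\sum_{i=0}^{M-1}(1-2^{-b})^i2^{-b}\phi(u,y)\geq(1-\delta)\phi(u,y).
\]
The optimal lists for $U$ therefore succeed with probability at least $(1-\delta)(S(a|U)-\delta)$.
\end{IEEEproof}

\begin{definition}(Rounding polytope)
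Let $\bs=(s_1,\dots,s_k)$ be \emph{levels} $0<s_1<\dots<s_k\leq1$, and let $m\geq1$ be an integer. We denote by $\cP_m(\bs)$ the set of $\psi\in[0,1]^k$ for which some random set $A\subseteq\{s_1,\dots,s_k\}$ with $|A|\leq m$ satisfies $\psi_j\leq\E\fl{s_j}_A$ for all $j$.
\end{definition}

\begin{lemma}
If $0=\psi_0\leq\psi_1\leq\dots\leq\psi_k\leq1$, then $\psi\in\cP_1(\bs)$ if and only if \eqref{kraft} holds.
\end{lemma}
\begin{IEEEproof}
Given \eqref{kraft}, take $A=\{s_j\}$ with probability $(\psi_j-\psi_{j-1})/s_j$, and $A=\emptyset$ otherwise. Conversely, the left side of \eqref{kraft} is increasing in each of $\psi_1,\dots,\psi_k$. At $\psi_j=\E\fl{s_j}_A$ it equals $\Pr\{A\neq\emptyset\}$.
\end{IEEEproof}

\begin{lemma}
\label{round}
There is a random set $A\subset[0,1]$ with $|A|\leq m$ such that $\E\fl{s}_A\geq s-r_m$ for all $s\in[0,1]$. Every random set with $|A|\leq m$ has $\E\fl{s}_A\leq s-r_m$ for some $s\in[0,1]$.
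\end{lemma}
\begin{IEEEproof}
Put $r=r_m$ and $x(t)=rN(t)$, so that $x$ maps $[0,m]$ onto $[r,1]$. For $\theta$ uniform on $[0,1)$ let
\[
\Gamma_\theta=\{\theta,\theta+1,\dots,\theta+m-1\},\qquad A_\theta=x(\Gamma_\theta).
\]
For $v\in[0,m]$, the largest point of $\theta+\mathbb{Z}$ not exceeding $v$ is uniform on $(v-1,v]$. Also, $x$ vanishes at negative points. Thus by \eqref{renewal}
\begin{equation}
\label{equalize}
\E\fl{x(v)}_{A_\theta}=\int_{v-1}^vx(u)\,du=x(v)-r .
\end{equation}
This proves the first claim, which is trivial for $s<r$.

We now prove the second claim. Define measures $\mu,\bar\mu$ on $[0,m]$ by $\mu[0,t]=N(t)$ and $\bar\mu[t,m]=N(m-t)$. They have densities $N'(t)$ and $N'(m-t)$, together with unit atoms at $0$ and at $m$ respectively. Give the intervals $[u,v]$, $u\leq v$, the measure $\mu(du)\bar\mu(dv)$. For finite $\Gamma\subset[0,m]$, let $\Psi(\Gamma)$ be the measure of the intervals that miss $\Gamma$. For each $v$,
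\[
x(v)-\fl{x(v)}_{x(\Gamma)}=r\mu\{u\leq v:[u,v]\cap\Gamma=\emptyset\}.
\]
Integrating against the probability measure $r\bar\mu$ gives
\begin{equation}
\label{bayes}
\int\big(x(v)-\fl{x(v)}_{x(\Gamma)}\big)\,r\bar\mu(dv)=r^2\Psi(\Gamma).
\end{equation}

Call $[u,v]$ \emph{short} if $v-u<1$. Let $K$ be the measure of all short intervals, and $J(t)$ the measure of those containing $t\in[0,m]$. Then
\begin{align*}
J(t)-J(0)&\overset{\text{(a)}}=\int_0^tN'(u)\,\bar\mu[u,u+1)\,du\\
&\qquad-\int_0^tN'(m-v)\,\mu(v-1,v]\,dv\overset{\text{(b)}}=0 .
\end{align*}
Here (a) adds the short intervals starting in $(0,t]$ and removes those ending in $[0,t)$. Step (b) holds because \eqref{renewal} gives $\bar\mu[u,u+1)=N'(m-u)$ and $\mu(v-1,v]=N'(v)$ almost everywhere.

By the union bound, $\Psi(\Gamma)\geq K-mJ(0)$ whenever $|\Gamma|\leq m$. Equality holds for every $\Gamma_\theta$, since $\Gamma_\theta$ meets each short interval at most once and meets all the other intervals. Averaging \eqref{bayes} over $\theta$ and using \eqref{equalize}, we get $r^2(K-mJ(0))=r$. Hence \eqref{bayes} is at least $r$ whenever $|\Gamma|\leq m$.

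Finally, let $|A|\leq m$. Raising to $r$ any points of $A$ below $r$ gives a set of the form $x(\Gamma)$, and does not decrease $\fl{x(v)}_A$. So the $r\bar\mu$-average of $x(v)-\E\fl{x(v)}_A$ is at least $r$, and some $s=x(v)$ has the required property.
\end{IEEEproof}

The last lemma of this section restates the lower bounds for online bidding. We adapt the proofs of \cite[Lemmas 3, 5 and 6]{ckny} to the form needed here.

\begin{lemma}(Chrobak et al. \cite{ckny})
\label{bid}
Let $\alpha_i(j)\geq0$, $i,j\in[k]$, be nondecreasing in $j$. Suppose that for all $j\in[k]$
\begin{equation}
\label{bidding}
\sum_ii\,\alpha_i(j)\leq cj,\qquad\sum_{i\geq j}\alpha_i(j)\geq1 .
\end{equation}
Then $c\geq e\ln(k+1)/(\ln k+3)$. If all $\alpha_i(j)\in\{0,1\}$ and $c<4$, then $k$ is bounded by a function of $c$.
\end{lemma}
\begin{IEEEproof}
Let $\delta_i(t)=\alpha_i(t)-\alpha_i(t-1)$, with $\alpha_i(0)=0$. Multiply the second inequality in \eqref{bidding} by $\ln\frac{j+1}{j}$ and sum over $j$. This gives
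\begin{align*}
\ln(k+1)&\leq\sum_{t\leq i}\delta_i(t)\ln\frac{i+1}{t}\\
&\overset{\text{(a)}}\leq\frac1e\sum_t\Big(\frac1t+\frac1{t^2}\Big)\sum_ii\,\delta_i(t)\overset{\text{(b)}}\leq\frac ce(\ln k+3),
\end{align*}
where (a) uses $\ln z\leq z/e$ and $i\geq t$, and (b) follows from the first inequality in \eqref{bidding} by partial summation.

In the $\{0,1\}$ case, let $i_1<\dots<i_R=k$ be the distinct values of $\max\{i:\alpha_i(j)=1\}$, and let $z_p=i_1+\dots+i_p$. Taking $j=1$ and $j=i_p+1$ in \eqref{bidding} gives $z_1\leq c$ and $z_{p+1}\leq c(i_p+1)$ for $p<R$. In particular $1<z_{p+1}/z_p\leq2c$. Fix $c'\in(c,4)$. Since $i_p\geq p$, all $p<R$ beyond a bound depending on $c$ and $c'$ satisfy
\[
z_{p+1}\leq c'(z_p-z_{p-1})\leq\frac{c'}{4}\,\frac{z_p^2}{z_{p-1}} .
\]
From then on the ratios $z_{p+1}/z_p$ decrease geometrically, so $R$ is bounded. Hence so is $k\leq c(2c)^{R-1}$.
\end{IEEEproof}

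\section{Sources for which the helper can only select}
\label{hash}
In the sources below, $Y$ consists of independent components, and $X$ contains a short random hash of each. We show that an arbitrary helper is essentially no better than one that reveals a random collection of whole components.

\begin{definition}(Hash source)
A \emph{template} consists of $k\geq1$, a random state $T$ with at most $k+1$ values $\tau$, and integers
\[
\lambda_i\geq1,\quad0\leq f_{\tau i}\leq\lambda_i,\quad L_\tau\geq\sum_{i=1}^k(\lambda_i+f_{\tau i}),
\]
where $i\in[k]$. Put $\Delta=\max_{\tau,i}f_{\tau i}$ and $\sigma_0=\lceil4(k+1)\log(k+2)\rceil$.

For integers $\sigma\geq\sigma_0$ and $\kappa\geq1$, let $\ell=\sigma\kappa$ and $I=[k]\times[\kappa]$. For $\iota=(i,l)\in I$, let $Y_\iota$ and $Z_\iota$ be uniform on the field with $2^{\sigma\lambda_i}$ elements. These variables and $T$ are all independent. Let $V_\iota$ be the first $\sigma f_{Ti}$ bits of the product $Z_\iota Y_\iota$, in a fixed binary basis. The hash source is
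\[
Y=(Y_\iota)_{\iota\in I},\qquad X=(T,X'),
\]
where $X'$ consists of all the $Z_\iota$ and $V_\iota$, padded with independent uniform bits to length $\ell L_T$.
\end{definition}

A template yields two source sequences. The \emph{dilated} one has $(\sigma,\kappa)=(n,1)$ for $n\geq\sigma_0$. All its lengths are linear in $n$, so it is a general source over suitable finite alphabets. The \emph{mixed} one has $(\sigma,\kappa)=(\sigma_0,n)$. It is a finite mixture of memoryless sources, with $T$ repeated in each letter of $X$.

Suppose that the helper sends $Y_{(i,1)},\dots,Y_{(i,\kappa)}$. In state $\tau$, this leaves $2^{\ell(L_\tau-f_{\tau i})}$ possible values of $X'$. There are at most $2^{\ell/2}$ states, so for $a\geq0$
\begin{equation}
\label{tuned}
S^*\big(\ell(a+\tfrac12),\ell\lambda_i\big)\geq\Pr\{L_T-f_{Ti}\leq a\}.
\end{equation}

\begin{lemma}
\label{main}
Let $W_1,\dots,W_q$, $q\leq k$, be helper messages for a hash source. Suppose that $W_j$ has $\ell b_j$ bits and that $W_{j-1}$ is a function of $W_j$. Then there is a random array $\alpha_i(j)\in\{0,\frac1\kappa,\dots,1\}$, independent of $T$ and nondecreasing in $j$, with the following properties. For all $j\in[q]$ we always have
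\begin{equation}
\label{budget}
\sum_i\alpha_i(j)(\lambda_i-\Delta)\leq b_j+\tfrac12,
\end{equation}
and for all $a\geq0$
\begin{multline}
\label{success}
S(\ell a|W_j)\leq\Pr\Big\{L_T-\sum_i\alpha_i(j)f_{Ti}<a+1\Big\}\\+2^{-\ell/4}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $d=|I|=k\kappa$. For $B\subseteq I$, let $\lambda(B)$ and $f_\tau(B)$ be the sums of $\lambda_i$ and of $f_{\tau i}$ over $(i,l)\in B$. Write $P(y_B|w_j)$ for $\Pr\{Y_B=y_B|W_j=w_j\}$. Since $X\to Y\to W_q$ and $T$ is independent of $Y$, the state $T$ is independent of $(Y,W_q)$.

{\bf Choice of the revealed components:} Let $B_0=\emptyset$. Given a realization $(y,w_q)$, let $B_j$ maximize
\[
2^{\sigma\Delta|B|}P(y_B|w_j)
\]
over $B\supseteq B_{j-1}$, with ties broken in a fixed order. Then $B_j$ is a function of $(Y,W_j)$. By maximality, for all $C\subseteq I\setminus B_j$,
\begin{align}
P(y_{B_j}|w_j)&\geq2^{-\sigma\Delta|B_j\setminus B_{j-1}|}P(y_{B_{j-1}}|w_j),\label{heavy}\\
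P(y_{B_j\cup C}|w_j)&\leq2^{-\sigma\Delta|C|}P(y_{B_j}|w_j).\label{dense}
\end{align}

{\bf Their total length:} Fix $w_j$, which determines $w_1,\dots,w_{j-1}$. Fix also values $\beta_1\subseteq\dots\subseteq\beta_j$ of $B_1,\dots,B_j$. For each $p\leq j$ and each $y_{\beta_{p-1}}$, inequality \eqref{heavy} leaves at most $2^{\sigma\Delta|\beta_p\setminus\beta_{p-1}|}$ possibilities for $y_{\beta_p}$. So $Y_{\beta_j}$ is confined to a fixed set of at most $2^{\sigma\Delta|\beta_j|}$ values. As $Y$ is uniform,
\[
\Pr\{W_j=w_j,\ B_p=\beta_p\ \forall p\leq j\}\leq2^{-\sigma(\lambda(\beta_j)-\Delta|\beta_j|)}.
\]
There are at most $2^{\ell b_j}$ values $w_j$ and at most $(q+1)^d$ chains of sets. Hence the event
\[
E=\big\{\exists j:\sigma(\lambda(B_j)-\Delta|B_j|)>\ell(b_j+\tfrac12)\big\}
\]
has probability at most $q(q+1)^d2^{-\ell/2}$. Define $\alpha_i(j)=0$ on $E$, and otherwise
\[
\alpha_i(j)=|B_j\cap(\{i\}\times[\kappa])|/\kappa .
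\]
This array is a function of $(Y,W_q)$, is nondecreasing in $j$, and satisfies \eqref{budget}.

{\bf The other components:} Fix $j$, a state $\tau$, a value $w$ of $W_j$ and a set $\beta\subseteq I$. Let
\begin{align*}
\nu(y)&=\Pr\{Y=y,B_j=\beta\,|\,W_j=w\},\\
\pi(x')&=\Pr\{X'=x',B_j=\beta\,|\,W_j=w,T=\tau\}.
\end{align*}
Then $\pi(x')=\sum_y\nu(y)P(x'|y,\tau)$. Let $C\subseteq I\setminus\beta$ and let $u$ be a value of $Y_C$. Sum \eqref{dense} over those $y_\beta$ for which $(y_\beta,u)$ extends to a point of the support of $\nu$. This gives
\begin{equation}
\label{spread}
\nu\{y:y_C=u\}\leq2^{-\sigma\Delta|C|}.
\end{equation}
Therefore
\begin{align*}
&2^{\ell L_\tau}\sum_{x'}\pi(x')^2\overset{\text{(a)}}=\sum_{y,y'}\nu(y)\nu(y')\,2^{\sigma f_\tau(\{\iota:y_\iota=y'_\iota\})}\\
&\overset{\text{(b)}}\leq2^{\sigma f_\tau(\beta)}\sum_{C\subseteq I\setminus\beta}2^{\sigma\Delta|C|}\sum_y\nu(y)\,\nu\{y':y'_C=y_C\}\\
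&\overset{\text{(c)}}\leq2^{\sigma f_\tau(\beta)+d}.
\end{align*}
Step (a) holds because $Z_\iota(y_\iota-y'_\iota)$ is uniform when $y_\iota\neq y'_\iota$. The two hashes at such an $\iota=(i,l)$ thus agree with probability $2^{-\sigma f_{\tau i}}$, independently over $\iota$. In (b) we take $C$ to be the set of agreements outside $\beta$, and (c) follows from \eqref{spread}.

Suppose that $\ell L_\tau-\sigma f_\tau(\beta)\geq\ell(a+1)$. By the Cauchy--Schwarz inequality, any set of at most $2^{\ell a}$ strings then has $\pi$-mass at most $2^{(d-\ell)/2}$. Summing over the at most $2^d$ such sets $\beta$, and averaging over $(\tau,w)$, we get
\begin{multline*}
S(\ell a|W_j)\leq\Pr\{\ell L_T-\sigma f_T(B_j)<\ell(a+1)\}\\+3^d2^{-\ell/2}.
\end{multline*}
Outside $E$ we have $\sigma f_T(B_j)=\ell\sum_i\alpha_i(j)f_{Ti}$. Adding $\Pr\{E\}$ gives \eqref{success}, because $\sigma\geq\sigma_0$ implies
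\[
q(q+1)^d+3^d\leq(k+2)^{d+1}\leq(k+2)^{(k+1)\kappa}\leq2^{\ell/4}.
\]
\end{IEEEproof}

\section{Source coding when the helper does not know the source rate}
\label{first}
Fix the helper's length $b$. For each $\eps$, a helper tuned to $\eps$ brings the conditional smooth max entropy down to $h(\eps,b)$. We now ask one message to compete with several tuned helpers at once. The source encoder and the decoder know the source rate and may adapt to it.

\begin{theorem}
\label{ach}
Let $(X,Y)$ be any source, $b\geq0$ and $\psi\in\cP_m(\bs)$. There is a deterministic helper message $W$ with $mb+\log(2k+1)$ bits such that
\[
S\big(h(1-s_j,b)\,\big|\,W\big)\geq\psi_j\quad\text{for all }j\in[k].
\]
\end{theorem}
\begin{IEEEproof}
Put $a_j=h(1-s_j,b)$, so that $a_1\leq\dots\leq a_k$.

{\bf Code generation:} For each $i$ take a deterministic message $W^{(i)}$ with $b$ bits, and lists $\cL_i$ of size at most $2^{a_i}$ which succeed with probability at least $s_i$. Take a random set $A$ witnessing $\psi\in\cP_m(\bs)$. By Carath\'eodory's theorem we may assume that its law $p_0$ is supported on at most $k+1$ sets.

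{\bf Encoding:} The helper picks one of these sets $A$ according to a rule $p(A|y)$. It sends $A$ and the messages $W^{(i)}$ with $s_i\in A$. This uses at most $(k+1)2^{mb}$ values.

{\bf Decoding:} At level $j$ the decoder finds the largest $i\leq j$ with $s_i\in A$ and outputs $\cL_i(W^{(i)})$. If there is no such $i$, the list is empty.

{\bf Probability of success:} The success probability $F_j(p)$ at level $j$ is linear in $p$. For the rule $p_0$, which ignores $y$, we have $F_j(p_0)\geq\E\fl{s_j}_A\geq\psi_j$.

It remains to remove the randomness. The rules with $F_j(p)=F_j(p_0)$ for all $j$ form a polytope, defined by nonnegativity and $|\cY|+k$ equations. A vertex of it has at most $|\cY|+k$ positive entries, so it randomizes on at most $k$ values of $y$. Give each of these values a message of its own. On receiving it, the decoder lists the most likely values of $X$ given $y$. No success probability decreases, and there are at most $(2k+1)2^{mb}$ messages.
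\end{IEEEproof}

The next theorem shows that no vector outside $\cP_m(\bs)$ can be guaranteed, even with some extra rate at both encoders.

\begin{theorem}
\label{conv}
Fix levels $\bs$, an integer $m\geq1$ and $0<c<m+1$. There are a general source, rates $R_{1,1}<\dots<R_{1,k}$ and $R_2>0$, and $\gamma>0$, such that the following hold for all large $n$.
\begin{enumerate}
\item $S^*(nR_{1,j},nR_2)\geq s_j$ for all $j$.
\item For every helper message $W$ with $cnR_2$ bits there is $\psi\in\cP_m(\bs)$ with
\[
S\big(n(R_{1,j}+\gamma)\,\big|\,W\big)\leq\psi_j+2^{-\gamma n}\quad\text{for all }j.
\]
\end{enumerate}
For $m=1$ and some $c>1$ depending only on $k$, the source can be taken to be a finite mixture of memoryless sources.
\end{theorem}
\begin{IEEEproof}
Let $T\in[k+1]$ satisfy $\Pr\{T\leq j\}=s_j$ for $j\in[k]$. For integers $g_1>\dots>g_k\geq2$ and $\Lambda>g_1$ chosen below, use the template
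\[
\lambda_i=\Lambda,\quad f_{\tau i}=g_i\mathbf{1}\{\tau\leq i\},\quad L_\tau=L:=2k\Lambda .
\]
Thus a component with a smaller index saves more bits, but is useful less often. Put $a_j=L-g_j$ and $\rho=\ell/n$, which is $1$ for the dilated sequence and $\sigma_0$ for the mixed one. Set
\[
R_{1,j}=\rho(a_j+\tfrac12),\quad R_2=\rho\Lambda,\quad\gamma=\rho/4 .
\]
Claim 1) follows from \eqref{tuned} with $i=j$.

For claim 2), apply Lemma \ref{main} with $q=1$ and $a=a_j+1$. Write $\alpha_i=\alpha_i(1)$ and $G_\tau=\sum_{i\geq\tau}\alpha_ig_i$. We obtain
\begin{gather}
\sum_i\alpha_i\leq\frac{c\Lambda+1/2}{\Lambda-g_1},\label{count}\\
S\big(n(R_{1,j}+\gamma)\,\big|\,W\big)\leq\Pr\{G_T>g_j-2\}+2^{-\gamma n}.\nonumber
\end{gather}
Since $\alpha$ is independent of $T$, it suffices to find, for each fixed $\alpha$ satisfying \eqref{count}, a set $A$ of at most $m$ levels with
\begin{equation}
\label{goal}
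\Pr\{G_T>g_j-2\}\leq\fl{s_j}_A\quad\text{for all }j.
\end{equation}

{\bf General sources:} Use the dilated sequence, so that $\alpha_i\in\{0,1\}$. Let $g_i=2^{k+1-i}$, and take $\Lambda$ so large that the right side of \eqref{count} is less than $m+1$. Then $A=\{s_i:\alpha_i=1\}$ has at most $m$ elements. Since $\sum_{i>j}g_i=g_j-2$, the event in \eqref{goal} requires $\alpha_i=1$ for some $i$ with $T\leq i\leq j$. This has probability $\fl{s_j}_A$.

{\bf Mixtures, $m=1$:} Use the mixed sequence. The $\alpha_i$ may now be fractional, and we must show that time sharing does not help. Let
\[
Q=4k(4k+3),\quad g_i=Q-4i,\quad c=1+\frac1{2Q}.
\]
Take $\Lambda$ so large that \eqref{count} gives $\sum_i\alpha_i\leq1+1/Q$. If no $\tau$ has $G_\tau>g_k-2$, then \eqref{goal} holds with $A=\emptyset$. Otherwise let $t\leq k$ be the largest such $\tau$. Then
\[
\sum_{i\geq t}\alpha_i\geq\frac{G_t}{Q}>1-\frac{4k+2}{Q},\quad\text{so}\quad\sum_{i<t}\alpha_i<\frac{4k+3}{Q}.
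\]
For every $\tau$ it follows that
\[
G_\tau\leq G_1\leq g_t\sum_i\alpha_i+4k\sum_{i<t}\alpha_i\leq g_t+2 .
\]
For $j<t$ we have $g_t+2\leq g_j-2$, so the event in \eqref{goal} is empty. For $j\geq t$ that event implies $T\leq t$, by the choice of $t$. Hence \eqref{goal} holds with $A=\{s_t\}$.
\end{IEEEproof}

\begin{corollary}
\label{regret}
Let $m\geq1$ be an integer.
\begin{enumerate}
\item For every source, $b\geq0$ and integer $k\geq1$, there is a deterministic $W$ with $mb+\log(2k+1)$ bits such that
\[
S(a|W)\geq S^*(a,b)-r_m-1/k\quad\text{for all }a\geq0 .
\]
In particular, for all $0\leq\eps<1-r_m-1/k$,
\[
H_0^{\eps+r_m+1/k}(X|W)\leq h(\eps,b).
\]
\item Let $0<c<m+1$ and $\delta>0$. There are a general source, finitely many rates $R_{1,j}$, and $R_2,\gamma>0$ with the following property. For large $n$, every $W$ with $cnR_2$ bits satisfies, for some $j$,
\[
S\big(n(R_{1,j}+\gamma)\big|W\big)\leq S^*(nR_{1,j},nR_2)-r_m+\delta .
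\]
For $m=1$ and some $c>1$ depending on $\delta$, a finite mixture of memoryless sources has this property.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In both parts we use the levels $s_j=j/k$.

1) Take the random set from Lemma \ref{round}, round its points down to multiples of $1/k$, and discard zeros. The resulting set $A$ satisfies $\E\fl{s}_A\geq s-r_m-1/k$ for all $s$. Apply Theorem \ref{ach} with $\psi_j=\E\fl{s_j}_A$. Given $a$, let $s=S^*(a,b)$ and $j=\fl{ks}$. The claim is trivial if $j=0$. Otherwise $h(1-s_j,b)\leq a$, and so $S(a|W)\geq\psi_j=\E\fl{s}_A$.

2) Apply Theorem \ref{conv} with $k\geq\max\{N(m),2/\delta\}$, and let $A$ witness $\psi\in\cP_m(\bs)$. Lemma \ref{round} gives $s$ with $\E\fl{s}_A\leq s-r_m$. Then $s\geq r_m\geq1/k$, and $j=\fl{ks}$ satisfies $\psi_j\leq s_j+1/k-r_m$. Now use both claims of Theorem \ref{conv}.
\end{IEEEproof}

{\bf Remark:} These statements carry over to the auxiliaries of \cite{warsi}, whose cost is a smooth max divergence. For Theorem \ref{ach}, use part 2) of Lemma \ref{link}. For Theorem \ref{conv}, fix $0<c'<c$ and $\delta\in(0,1)$. Let $U$ be any auxiliary with
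\[
D_\infty^\delta(P_{UY^n}\|P_U\times P_{Y^n})\leq c'nR_2 .
\]
By part 3) of Lemma \ref{link} and the convexity of $\cP_m(\bs)$, claim 2) holds for $U$ for large $n$, with an extra term $2\delta$.

\section{Source coding when the helper does not know its own rate}
\label{second}
An \emph{embedded helper} produces a binary string $W$ from $Y$. The decoder receives only the prefix $W[t]$ formed by the first $\fl{t}$ bits, and the helper does not know $t$.

\begin{definition}(Embeddable source)
A pair $(R_1,R_2)$ of nonnegative rates is \emph{achievable} for a general source if $S^*(n(R_1+\gamma),n(R_2+\gamma))\to1$ for every $\gamma>0$. The source is \emph{$c$-embeddable} if, for any finitely many achievable pairs $(R_{1,j},R_{2,j})$ and any $\gamma>0$, there is a sequence of embedded helpers such that for all $j$
\[
S\big(n(R_{1,j}+\gamma)\,\big|\,W[n(cR_{2,j}+\gamma)]\big)\to1 .
\]
\end{definition}

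By part 1) of Lemma \ref{link}, the achievable pairs form the usual rate region with vanishing error.

\begin{theorem}
\label{embed}
\begin{enumerate}
\item For every source $(X,Y)$ and $\eps\in[0,1)$, some deterministic embedded helper satisfies $H_0^\eps(X|W[4b])\leq h(\eps,b)$ for all integers $b\geq1$.
\item Every general source is $4$-embeddable. For each $c<4$, some general source is not $c$-embeddable.
\item Every stationary source is $e$-embeddable. For each $c<e$, some finite mixture of memoryless sources is not $c$-embeddable.
\end{enumerate}
The negative statements allow randomized helpers.
\end{theorem}
\begin{IEEEproof}
{\bf Achievability of $4$:} Concatenate deterministic messages of $1,2,4,\dots$ bits, where the message of $2^i$ bits attains $h(\eps,2^i)$. The first one with at least $b$ bits has fewer than $2b$ bits, so it ends before position $4b$. This proves 1).

For a general source, let $b_j=\lceil n(R_{2,j}+\gamma/5)\rceil$ and apply 1) with
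\[
\eps=\max_j\big(1-S^*(n(R_{1,j}+\gamma),b_j)\big).
\]
Then $\eps\to0$, and $4b_j\leq n(4R_{2,j}+\gamma)$ for large $n$.

{\bf Achievability of $e$:} Divide the block into $q$ sub-blocks of length $n'=\fl{n/q}$, leaving fewer than $q$ letters over. By stationarity each sub-block has the law of $(X^{n'},Y^{n'})$. Fix $\beta_0>0$ and let $\beta_p=\beta_0e^{p/q}$.

The string $W$ consists of pieces $p=0,1,2,\dots$. Piece $p$ has $\fl{n'\beta_p}$ bits and describes sub-block $p\bmod q$. To define it, choose among the given pairs with $R_{2,i}<\beta_p$ one with the least $R_{1,i}$. The piece is a message attaining
\[
S^*\big(n'(R_{1,i}+\gamma/2),\fl{n'\beta_p}\big),
\]
a quantity which tends to $1$. If there is no such pair, the piece consists of zeros.

Given $j$, let $p$ be least with $\beta_p>R_{2,j}$. The pieces $p,\dots,p+q-1$ describe all $q$ sub-blocks. Take the product of their lists, with the leftover letters unrestricted. It has size at most $2^{n(R_{1,j}+\gamma/2)}|\cX|^q$, and by the union bound it contains $X^n$ with probability tending to $1$. These pieces end by position
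\[
\frac{n'\beta_{p+q-1}}{1-e^{-1/q}}\leq\frac{ne\max\{R_{2,j},\beta_0\}}{q(1-e^{-1/q})}.
\]
This is at most $n(eR_{2,j}+\gamma)$ for every $j$, if $q$ is a large constant and $\beta_0$ a small one.

{\bf Common part of the converses:} We use templates with $\lambda_i=\Lambda i$ and $\Lambda>\Delta$, and numbers $a_j$ such that $L_\tau-f_{\tau j}\leq a_j$ in every state. With $\rho=\ell/n$, the pairs $(\rho(a_j+\frac12),\rho\Lambda j)$, $j\in[k]$, are achievable by \eqref{tuned}.

Suppose that the source is $c$-embeddable, and take $\gamma=\rho/2$. Then the prefixes $W_j=W[\ell(c\Lambda j+\frac12)]$ satisfy $S(\ell(a_j+1)|W_j)\to1$. Apply Lemma \ref{main} to them. As $\Lambda i-\Delta\geq(\Lambda-\Delta)i$, we get for all $j$
\begin{gather}
\sum_ii\,\alpha_i(j)\leq\frac{c\Lambda+1}{\Lambda-\Delta}\,j,\label{cost}\\
\Pr\Big\{L_T-\sum_i\alpha_i(j)f_{Ti}<a_j+2\Big\}\to1.\label{cover}
\end{gather}
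In both templates below, $\Delta$ does not depend on $\Lambda$. The coefficient in \eqref{cost} can therefore be made arbitrarily close to $c$ by choosing $\Lambda$ last. Put $L=2k^2\Lambda$.

{\bf Converse for $c<4$:} Use the dilated sequence of the template with a single state and
\[
f_{\tau i}=2^i,\quad L_\tau=L,\quad a_j=L-2^j .
\]
By \eqref{cover}, for large $n$ some realization of $\alpha$ has $\sum_i\alpha_i(j)2^i>2^j-2$ for all $j$. Its entries lie in $\{0,1\}$, and $\sum_{i<j}2^i=2^j-2$. Hence $\sum_{i\geq j}\alpha_i(j)\geq1$ for all $j$.

Fix $c'\in(c,4)$, and take $k$ larger than the bound that Lemma \ref{bid} gives for $c'$. Then take $\Lambda$ so that the coefficient in \eqref{cost} is at most $c'$. This contradicts Lemma \ref{bid}.

{\bf Converse for $c<e$:} Let $T$ be uniform on $[k]$ and let $Q>3$ be an integer. Use the mixed sequence of the template with
\begin{gather*}
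f_{\tau i}=Q^{k+1-\tau}\mathbf{1}\{\tau\leq i\},\quad L_\tau=L+Q^{k+1-\tau},\\
a_j=L+Q^{k-j}.
\end{gather*}
Here $L_\tau-f_{\tau j}$ equals $L$ for $\tau\leq j$ and is at most $a_j$ for $\tau>j$, as required. When $T=j$, the event in \eqref{cover} implies
\[
\sum_{i\geq j}\alpha_i(j)>1-3/Q .
\]
Since $\Pr\{T=j\}=1/k$ and $\alpha$ is independent of $T$, this inequality holds with probability tending to $1$. So for large $n$ some realization of $\alpha$ satisfies it for all $j$. Applying Lemma \ref{bid} to $\alpha/(1-3/Q)$ gives
\[
\frac{c\Lambda+1}{(\Lambda-\Delta)(1-3/Q)}\geq\frac{e\ln(k+1)}{\ln k+3}.
\]
For $c<e$ this is false when $Q$ and $k$, and then $\Lambda$, are large enough.
\end{IEEEproof}

{\bf Remark:} The two constructions can be combined. Concatenate the messages from part 1) of Corollary \ref{regret} for $b=1,2,4,\dots$. This gives one deterministic string such that, for all $a\geq0$ and all integers $b\geq1$,
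\[
S(a|W[t])\geq S^*(a,b)-r_m-1/k,
\]
where $t=4mb+(2+\log b)\lceil\log(2k+1)\rceil$. We do not claim that the factor $4m$ is optimal here.

\section{Conclusion}
One auxiliary cannot in general serve the whole one-shot region. Ignorance of the source rate costs $1/N(m)$ in worst-case success probability when the helper's rate is multiplied by $m$. Ignorance of the helper's own rate costs a worst-case factor of $4$ in that rate, or $e$ under stationarity. Our stationary examples are not ergodic. For memoryless sources and for stationary ergodic sources, we have shown only that the factor is at most $e$.

\end{document}
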